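# Finding the Sink of an Acyclic Unique Sink Orientation Takes $n^{\Omega(\log n)}$ Queries, with an Application to $P_0$-NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\theta=0$, the regularized equation used by Lu, Gu and Wang for the $P_0$-NCP has $2^n$ smooth pieces, and the signs at their zeros define a unique sink orientation of the $n$-cube. We prove that every randomized algorithm that finds the sink of a unique sink orientation with constant probability needs $n^{(1/16-o(1))\log_2 n}$ vertex evaluations in the worst case. The bound holds for acyclic orientations, even if each evaluation also returns the value of a merit function that decreases along every edge. The best earlier general bound known to us is $\Omega(n^2/\log n)$, for deterministic algorithms. We also realize the hard orientations by smooth nonlinear $P$-functions. Hence the bound applies to all methods for the $P_0$-NCP that examine the function only at the zeros of the pieces, with regularization parameters in $(0,1/2]$.

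**AMS subject classifications:** 90C33, 90C60, 68Q17

**Key words:** Nonlinear complementarity problem, unique sink orientation, active-set method, query complexity, lower bound.

## 1. Introduction

Given a continuously differentiable map $f:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0. \tag{1.1}$$

One speaks of a $P_0$-NCP if any two points $x\ne y$ admit an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$.

Lu, Gu and Wang [1] combined the NCP-functions of [2] with the symmetric perturbation of [3]. They obtained a family $\phi_{\theta p}(\mu,a,b)$ and studied the convergence of a non-monotone semismooth Newton method based on it. The member with $\theta=0$ is

$$\phi_{0p}(\mu,a,b)=-2\min\{a+\mu b,\ \mu a+b\}.$$

For fixed $\mu>0$, the resulting equation has one smooth piece for each $v\in\{0,1\}^n$:

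$$\mu x_i+f_i(x)=0\quad\text{if } v_i=1,\qquad x_i+\mu f_i(x)=0\quad\text{if } v_i=0. \tag{1.2}$$

Each piece has a unique zero $x^v$. Let $T(v)$ be the piece selected by the minimum at $x^v$:

$$T_i(v)=1\iff \mu x^v_i+f_i(x^v)<x^v_i+\mu f_i(x^v). \tag{1.3}$$

For affine $f$, full Newton steps are exactly the iteration $v\mapsto T(v)$.

Direct the edge of the cube in coordinate $i$ away from $v$ when $T_i(v)\ne v_i$. The $P_0$ property implies that every face of the cube then has exactly one sink. Such an orientation is called a *unique sink orientation* (USO), and its global sink gives the solution of the regularized problem. This model goes back to Stickney and Watson [4], and its general theory to Szabó and Welzl [5].

The method of [1] departs from strict descent in order to save iterations. This leads to the question of how much can be saved by complete freedom in choosing the next piece. Is there any rule, with arbitrary memory, jumps and randomization, that reaches the sink after polynomially many pieces?

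The algorithms of [5] for general USOs use exponentially many evaluations. For acyclic USOs, $\exp(O(\sqrt n))$ evaluations suffice in expectation [6]. Superpolynomial lower bounds are known for particular rules, including Random-Facet [7], Random-Edge [8] and the iteration $v\mapsto T(v)$ [9]. For arbitrary algorithms, the best bound that we know of is the $\Omega(n^2/\log n)$ bound of Schurr and Szabó [10], which concerns deterministic algorithms. Fearnley, Gordon, Mehta and Savani [11] review these results and conjecture that sink finding is hard for the class UEOPL.

In this paper, we show that no polynomial rule exists. Every randomized algorithm needs $n^{(1/16-o(1))\log_2n}$ evaluations in the worst case. This holds even for acyclic USOs supplied with a merit function that decreases along every edge. In particular, the same bound holds for minimizing a completely unimodal function [12] from its values. We also show that the hard orientations arise through (1.3) from smooth $P$-functions. These functions are nonlinear, so we obtain no lower bound for the $P$-matrix linear complementarity problem; see [13] for the state of that problem.

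Our starting point is an idea of Schurr and Szabó [10]: by giving up a few coordinates, one can move the sink into an unexplored face and start again there. Joining two orientations along a new coordinate, and reorienting a face, are also taken from [10]. Random versions of these operations appear in [8]. The new ingredient is a class of orientations in which the sink can be moved while most other vertices keep their values, and which is *closed under this move*. An entire sequence of restarts can then be hidden behind a single restart of a higher level. We nest $\Theta(\log n)$ levels, and each multiplies the number of queries by $n^{\Omega(1)}$.

Section 2 develops this class of orientations. Section 3 gives the random construction, and Section 4 proves the lower bound. Section 5 realizes the construction by complementarity problems. Section 6 contains some final remarks.

We use the following notation. The letter $U$ denotes a finite set of positive integers, and $U[m]$ is the set of its $m$ smallest elements. For $u,v\in\{0,1\}^U$, we put $u\triangle v:=\{i:u_i\ne v_i\}$, and $v_P$ is the restriction of $v$ to $P\subseteq U$. A *down-set* is a family of subsets of $U$, possibly empty, that is closed under taking subsets. A *chain* is a family that is totally ordered by inclusion.

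## 2. Preliminaries

Let $T:\{0,1\}^U\to\{0,1\}^U$. An index $i$ is a *witness* for two vertices $u,v$ if

$$u_i\ne v_i\quad\text{and}\quad T_i(u)=T_i(v).$$

By the criterion of Szabó and Welzl [5], the sets $v\triangle T(v)$ are the outgoing directions of a USO if and only if any two distinct vertices have a witness. In that case we call $T$ itself a USO. Its sink is its unique fixed point.

We first verify the connection with the $P_0$-NCP.

**Proposition 2.1.** *Let $f$ be a continuous $P_0$-function and $\mu>0$. Then (1.2) has a unique solution $x^v$ for each $v$, and (1.3) defines a USO. If $T(v)=v$, then $\phi_{0p}(\mu,x^v_i,f_i(x^v))=0$ for all $i$.*

**Proof.** System (1.2) has the form $f(x)+Dx=0$ with $D$ positive diagonal. The map $f+D$ is injective by the $P_0$ property.

It is also proper, by the argument of [1, Proposition 2.4]. Indeed, let $\|x^r\|\to\infty$, and pass to a subsequence on which each coordinate is bounded or tends to infinity in modulus. Let $y^r$ be $x^r$ with the unbounded coordinates replaced by zero. Along a further subsequence, some unbounded coordinate $i$ satisfies $x^r_i(f_i(x^r)-f_i(y^r))\ge0$. Hence $|f_i(x^r)+D_{ii}x^r_i|\to\infty$. By invariance of domain, $f+D$ is onto.

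Put $\xi^v:=x^v+\mu f(x^v)$ and $\eta^v:=\mu x^v+f(x^v)$, and let $u\ne v$. If $x^u=x^v$, every index in $u\triangle v$ is a witness. Otherwise the $P_0$ property gives an index $i$ with

$$(\xi_i^u-\xi_i^v)(\eta_i^u-\eta_i^v)>0.$$

By (1.2), this forces $u_i\ne v_i$, say $u_i=1$ and $v_i=0$. Then $\eta^u_i=\xi^v_i=0$, so $\xi^u_i-\eta^u_i$ and $\xi^v_i-\eta^v_i$ have the same nonzero sign. Thus $i$ is a witness. The last assertion follows directly from (1.2) and (1.3). $\square$

A *ranked orientation* is a pair $F=(T,\psi)$, where $T$ is a USO and $\psi:\{0,1\}^U\to[0,1)$ is an injective function that decreases along every directed edge. In particular, $T$ is acyclic. A *query* at $v$ returns $F(v)=(T(v),\psi(v))$.

The next lemma combines two USOs. Its proof views a USO as a map that has at most one fixed point after any coordinatewise relabelling of its output. Maps of this kind are studied in another context in [14].

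**Lemma 2.1.** *Let $T',T''$ be USOs on $\{0,1\}^U$, let $b$ be a vertex, and let $Y$ be a set of vertices. Suppose that $T'=b$ outside $Y$ and $T''=b$ on $Y$. Then the map equal to $T'$ on $Y$ and to $T''$ outside $Y$ is a USO.*

**Proof.** Only pairs $u\in Y$, $v\notin Y$ need attention. Suppose that such a pair has no witness. Then, for each $i$, either $u_i=v_i$ or $T'_i(u)\ne T''_i(v)$. Hence there are maps $h_i:\{0,1\}\to\{0,1\}$ with

$$h_i(T'_i(u))=u_i,\qquad h_i(T''_i(v))=v_i.$$

Define $w$ by $w_i:=h_i(b_i)$. If $w\in Y$, then $w\ne v$ and $T''(w)=b$. A witness $i$ for $w,v$ under $T''$ gives $w_i=h_i(b_i)=h_i(T''_i(v))=v_i$, which is impossible. If $w\notin Y$, the same argument applies to $w,u$ and $T'$. $\square$

We now introduce the central notion.

**Definition 2.1.** A *flexible system* on $U$ consists of a ranked orientation $F=(T,\psi)$, a set $N(v)\subseteq U$ for each vertex $v$, a chain $\mathcal C(v,c)$ for each pair of vertices, and a ranked orientation $F^{c,\mathcal Z}=(T^{c,\mathcal Z},\psi^{c,\mathcal Z})$ for each vertex $c$ and each down-set $\mathcal Z$, subject to the following conditions.

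- **(F1)** $F^{c,\emptyset}=F$.
- **(F2)** $T^{c,\mathcal Z}(v)=c$ whenever $v\triangle c\in\mathcal Z$.
- **(F3)** The largest member of $\mathcal C(v,c)$ is $v\triangle c$, and every member contains $N(v)\cap(v\triangle c)$. The value $F^{c,\mathcal Z}(v)$ depends on $\mathcal Z$ only through $\mathcal Z\cap\mathcal C(v,c)$.

We call $N(v)$ the *guard* of $v$. Condition (F2) says that a prescribed region around any vertex $c$ can be made to point to $c$. The guard tells us when $v$ is unaffected by this change.

**Lemma 2.2.** *In a flexible system, the following statements hold.*

(a) *If $N(v)\cap(v\triangle c)\notin\mathcal Z$, then $F^{c,\mathcal Z}(v)=F(v)$.*

(b) *$N(v)\subseteq v\triangle T(v)$.*

**Proof.** (a) Since $\mathcal Z$ is a down-set, it contains no member of $\mathcal C(v,c)$. Now use (F3) and (F1).

(b) Let $i\in N(v)$. Take $c$ with $v\triangle c=\{i\}$, and take $\mathcal Z=\{\emptyset\}$. Then $T^{c,\mathcal Z}(v)=T(v)$ by (a), and $T^{c,\mathcal Z}(c)=c$ by (F2). The only possible witness for $v,c$ is $i$, so $T_i(v)=c_i\ne v_i$. $\square$

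The cube with $U=\emptyset$ carries a trivial flexible system. We obtain all other systems from it by two operations.

**Proposition 2.2.** *Let $i\in U$ and $\beta\in\{0,1\}$. Let two flexible systems on $U':=U\setminus\{i\}$ be given, indexed by $0$ and $1$. Write $v':=v_{U'}$, and let $J(v):=\{i\}$ if $v_i\ne\beta$ and $J(v):=\emptyset$ otherwise. Then there is a flexible system on $U$ with*

$$T_i(v)=\beta,\qquad T_{U'}(v)=T_{(v_i)}(v'),\qquad \psi(v)=\frac{1+|J(v)|+\psi_{(v_i)}(v')}{3}, \tag{2.1}$$

*and with guards $N(v)=J(v)\cup N_{(v_i)}(v')$.*

**Proof.** Formula (2.1) turns any two ranked orientations on $U'$ into a ranked orientation on $U$. Indeed, vertices with different $i$-th coordinates have the witness $i$, and the other pairs inherit a witness. The assertions about $\psi$ are clear.

Fix $c$ and $\mathcal Z$. The set $K(v):=J(v)\cap(v\triangle c)$ depends on $v$ only through $v_i$. Define down-sets on $U'$ by

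$$\mathcal Z_{v_i}:=\{S\subseteq U':S\cup K(v)\in\mathcal Z\}.$$

Let $E$ be the ranked orientation obtained from $F_{(0)}^{c',\mathcal Z_0}$ and $F_{(1)}^{c',\mathcal Z_1}$ by (2.1).

**Case 1.** Suppose that $c_i=\beta$. Put $F^{c,\mathcal Z}:=E$. Here $v\triangle c=(v'\triangle c')\cup K(v)$, so (F2) follows from (F2) for the two given systems.

**Case 2.** Suppose that $c_i\ne\beta$. Then $K(v)=\emptyset$. Let $Y:=\{v:v'\triangle c'\in\mathcal Z\}$, and put

$$F^{c,\mathcal Z}(v):=\begin{cases}\Big(c,\ \frac13\sum_{j\in v\triangle c}2^{-j}\Big),&v\in Y,\\ E(v),&v\notin Y.\end{cases}$$

Condition (F2) is immediate. By (F2) for the given systems, $T^{c,\mathcal Z}$ differs from the orientation of $E$ only in the $i$-th component on $Y$.

Consequently, pairs with the same $i$-th coordinate keep their witnesses. Let $u_i\ne v_i$. If $u,v$ are both in $Y$ or both outside $Y$, then $i$ is a witness. If $u\in Y$ and $v\notin Y$, let $\bar u\in Y$ be $u$ with coordinate $i$ changed. The pair $\bar u,v$ has a witness $j\ne i$. Since $T^{c,\mathcal Z}(u)=c=T^{c,\mathcal Z}(\bar u)$, this $j$ is also a witness for $u,v$.

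An edge that leaves a vertex of $Y$ moves towards $c$, stays in $Y$ and decreases $\psi^{c,\mathcal Z}$. The values on $Y$ are distinct and smaller than $1/3$, while all other values are at least $1/3$. Hence $F^{c,\mathcal Z}$ is a ranked orientation.

In both cases (F1) holds, and (F3) holds with

$$\mathcal C(v,c):=\{S\cup K(v):S\in\mathcal C_{(v_i)}(v',c')\}\cup\{v\triangle c\}.$$

Note that in Case 2 this chain contains $v'\triangle c'$, which decides whether $v\in Y$. $\square$

Fix a vertex $b$ and an ordering of $U$. A *cell* is a face $\{v:v_P=u\}$, where $P$ is a nonempty initial segment of the ordering. Suppose that pairwise disjoint cells are given, and that each cell $(P,u)$ carries a flexible system on $U\setminus P$, with data $T_u,\psi_u,N_u$. Read the coordinates of a vertex in order, until it is found to lie in one of the cells or all coordinates have been read. Applying Proposition 2.2 with $\beta=b_i$ at every node of this decision tree, we obtain the following result.

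**Corollary 2.1.** *There is a flexible system on $U$, called the tree system, with the following properties.*

(a) *If $v$ lies in none of the cells, then $T(v)=b$ and $N(v)=v\triangle b$, and $\psi(v)$ does not depend on the systems in the cells.*

(b) *If $v$ lies in the cell $(P,u)$, then*

$$T(v)=\big(b_P,T_u(v_{U\setminus P})\big),\qquad N(v)=(u\triangle b_P)\cup N_u(v_{U\setminus P}).$$

*Moreover, $\psi(v)$ is an affine function of $\psi_u(v_{U\setminus P})$ whose coefficients do not depend on the systems in the cells.*

The second operation hides a system $\mathcal D$ behind an arbitrary system $\mathcal G$. The essential point is that the result is again flexible.

**Proposition 2.3.** *Let $\mathcal D$ and $\mathcal G$ be flexible systems on $U$, let $b$ be a vertex, and let $\mathcal R$ be a down-set. Suppose that*

$$T_{\mathcal D}(v)=b\quad\text{and}\quad N_{\mathcal D}(v)=v\triangle b\qquad\text{whenever } v\triangle b\notin\mathcal R. \tag{2.2}$$

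*Then there is a flexible system on $U$ with the following properties.*

(a) *If $v\triangle b\in\mathcal R$, then $F(v)=(T_{\mathcal D}(v),\psi_{\mathcal D}(v)/2)$ and $N(v)=N_{\mathcal D}(v)$.*

(b) *If $v\triangle b\notin\mathcal R$, then $F(v)$ does not depend on $\mathcal D$, and $N(v)\notin\mathcal R$.*

(c) *If $N_{\mathcal G}(v)\cap(v\triangle b)\notin\mathcal R$, then $v\triangle b\notin\mathcal R$ and $F(v)=(T_{\mathcal G}(v),(1+\psi_{\mathcal G}(v))/2)$.*

**Proof.** Fix $c$ and $\mathcal Z$, and put

$$A:=\{i:b_i=c_i\},\qquad \mathcal Y:=\mathcal R\cup\{S\subseteq U:S\cap A\in\mathcal Z\},\qquad Y:=\{v:v\triangle b\in\mathcal Y\}. \tag{2.3}$$

The family $\mathcal Y$ is a down-set. Also,

$$S\cap A=S\cap(v\triangle c)\qquad\text{for all } S\subseteq v\triangle b. \tag{2.4}$$

Define

$$F^{c,\mathcal Z}(v):=\begin{cases}\big(T_{\mathcal D}^{c,\mathcal Z}(v),\ \psi_{\mathcal D}^{c,\mathcal Z}(v)/2\big),&v\in Y,\\[2pt] \big(T_{\mathcal G}^{b,\mathcal Y}(v),\ (1+\psi_{\mathcal G}^{b,\mathcal Y}(v))/2\big),&v\notin Y.\end{cases} \tag{2.5}$$

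Firstly, we show that this is a ranked orientation. By (F2), $T_{\mathcal G}^{b,\mathcal Y}=b$ on $Y$. If $v\notin Y$, then (2.2) and (2.4) give

$$N_{\mathcal D}(v)\cap(v\triangle c)=(v\triangle b)\cap A\notin\mathcal Z.$$

Hence $T_{\mathcal D}^{c,\mathcal Z}(v)=b$ by Lemma 2.2(a). Lemma 2.1 now shows that $T^{c,\mathcal Z}$ is a USO.

Consider an edge in coordinate $i$ between $u\in Y$ and $v\notin Y$. Since $\mathcal Y$ is a down-set, $u_i=b_i\ne v_i$. The witness condition gives $T^{b,\mathcal Y}_{\mathcal G,i}(v)=T^{b,\mathcal Y}_{\mathcal G,i}(u)=b_i$, so the edge enters $Y$. Thus the injective function $\psi^{c,\mathcal Z}$ decreases along these edges. It clearly decreases along all other edges.

Secondly, we verify (F1) and (F2). For $\mathcal Z=\emptyset$ we have $\mathcal Y=\mathcal R$, and (2.5) is independent of $c$. We take it as the definition of $F$. If $v\triangle c\in\mathcal Z$, then $v\in Y$ by (2.4), and so $T^{c,\mathcal Z}(v)=T^{c,\mathcal Z}_{\mathcal D}(v)=c$.

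Thirdly, we define the guards and the chains. If $v\triangle b\in\mathcal R$, then $v\in Y$ for every $\mathcal Z$, and we use those of $\mathcal D$.

If $v\triangle b\notin\mathcal R$, let $N(v)$ be the smallest member of $\mathcal C_{\mathcal G}(v,b)$ that is not in $\mathcal R$. It exists because $v\triangle b$ is such a member, and it does not depend on $c$. Put

$$\mathcal C(v,c):=\{S\cap A:S\in\mathcal C_{\mathcal G}(v,b)\setminus\mathcal R\}\ \cup\ \mathcal C_{\mathcal D}(v,c).$$

The sets of the first family are contained in $(v\triangle b)\cap A$. By (2.2) and (2.4), the sets of the second family contain $(v\triangle b)\cap A$. Hence $\mathcal C(v,c)$ is a chain. Its largest member is $v\triangle c$, and its smallest member is $N(v)\cap A=N(v)\cap(v\triangle c)$.

The intersection of $\mathcal Z$ with the first family determines $\mathcal Y\cap\mathcal C_{\mathcal G}(v,b)$. It therefore determines both $F^{b,\mathcal Y}_{\mathcal G}(v)$ and whether $v\in Y$. The intersection with the second family determines $F^{c,\mathcal Z}_{\mathcal D}(v)$. This proves (F3).

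Statements (a) and (b) hold by construction. Statement (c) follows from Lemma 2.2(a) applied to $\mathcal G$, $b$ and $\mathcal R$. $\square$

## 3. A Random Construction

Fix positive integers $k,s,L$. Here $L$ is the number of levels, $k$ is the number of restarts in a level, and $s$ controls the error probability. For $0\le l\le L$, put

$$a_l:=8^{L-l}ks,\qquad n_l:=2^{l+2}\,8^Lks.$$

Then $n_0=4a_0$, $a_L=ks$ and $n_L=4\cdot16^Lks$. For $l\ge1$,

$$n_l=2n_{l-1},\qquad 16^l(a_l+ks)\le n_{l-1},\qquad \frac{a_{l-1}}{4n_{l-1}}=16^{-l}. \tag{3.1}$$

The following recursive procedure returns a random flexible system $\mathcal S_l(U,j,a)$. The parameter $j$ counts the remaining restarts, and $a$ counts the guard elements that are still required. We write $\mathcal S_l(U):=\mathcal S_l(U,k,a_l)$. Every call uses fresh random choices.

**Algorithm 3.1.** *(Construction of $\mathcal S_l(U,j,a)$)*

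**Step 0.** Choose $b\in\{0,1\}^U$ uniformly at random. If $l=0$ or $j=0$, return the tree system for $b$ with the natural ordering and no cells.

**Step 1.** Order $W:=U[n_{l-1}]$ uniformly at random, and place the other elements of $U$ after it. For $0\le t<a$, let $P_t$ consist of the first $16^l(t+s)$ elements. Define the down-set

$$\mathcal R:=\{S\subseteq U:\ |S\cap P_t|\le t\ \text{ for some }0\le t<a\}. \tag{3.2}$$

**Step 2.** For each $v$ with $v\triangle b\in\mathcal R$, let $t$ be the least index with $|(v\triangle b)\cap P_t|\le t$, and declare $(P_t,v_{P_t})$ to be a cell. Give each distinct cell its own system $\mathcal S_l(U\setminus P_t,\,j-1,\,a-t)$. Let $\mathcal D$ be the resulting tree system.

**Step 3.** Generate $\mathcal G:=\mathcal S_{l-1}(U)$.

**Step 4.** Return the system obtained from $\mathcal D,\mathcal G,b,\mathcal R$ by Proposition 2.3.

The rule (3.2) serves two purposes. A vertex outside all cells gets a large guard. A vertex whose cell uses up many coordinates gets proportionally many guard elements among them.

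Consider $\mathcal S_l(U)$ with $l\ge1$. The calls that have this value of $l$ and $j\ge1$ form a rooted tree, and we call them *stages*. Every vertex *visits* the root. A vertex that visits a stage *passes* it if its restriction lies in one of the cells of that stage. If $j\ge2$, it then visits the stage belonging to that cell. Otherwise it has passed $k$ stages and visits no more. A visiting vertex that does not pass a stage *stops* there.

For $0\le l\le L$, a vertex $v$ of $\mathcal S_l(U)$ is called *exposed* if

$$|N(v)\cap U[n_l]|<a_l.$$

**Lemma 3.1.** *Let $1\le l\le L$ and $|U|\ge n_l$. Then the following statements hold.*

(a) *The system $\mathcal S_l(U)$ is well defined.*

(b) *An exposed vertex passes $k$ stages.*

(c) *Fix a stage $\sigma$ and all random choices made outside the call $\sigma$ and its recursive calls. If $v$ does not visit $\sigma$, then $F(v)$ is determined. If $v$ visits $\sigma$, then $F(v)$ is determined by one query to the ranked orientation returned by $\sigma$, made at the restriction of $v$.*

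**Proof.** (a) Along a path of stages, let $t_1,t_2,\dots$ be the indices occurring in Step 2. The parameter $a$ stays positive, so their sum is less than $a_l$. By (3.1), the total number of coordinates removed is at most

$$16^l(a_l+ks)\le n_{l-1}=n_l-n_{l-1}.$$

Thus each stage has at least $n_{l-1}$ coordinates, and its set $W$ lies in the original $U[n_l]$. The same inequality gives $P_t\subseteq W$. Step 3 is legitimate by induction on $l$.

The least index $t$ in Step 2 is recognized from $v_{P_t}$. Hence the cells partition $\{v:v\triangle b\in\mathcal R\}$, and (2.2) follows from Corollary 2.1(a).

(b) If $t$ is the least index in Step 2, then $|(v\triangle b)\cap P_t|=t$. This is clear for $t=0$. For $t>0$, it follows from $|(v\triangle b)\cap P_{t-1}|>t-1$. By Proposition 2.3(a) and Corollary 2.1(b), passing the stage therefore contributes exactly $t$ of the removed coordinates to the guard.

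Suppose that $v$ passes $r<k$ stages and stops at the next one, whose parameter is $a=a_l-t_1-\dots-t_r$. By Proposition 2.3(b), its guard at that stage is not in $\mathcal R$. This guard therefore has at least $a$ elements in $P_{a-1}$. Altogether $N(v)$ has at least $a_l$ elements in $U[n_l]$, and $v$ is not exposed.

(c) Follow $v$ from the root, using Proposition 2.3(a),(b) and Corollary 2.1(b) at each stage. $\square$

## 4. The Lower Bound

Algorithms in this section may choose their queries adaptively and may use unlimited computation. A vertex given as output is counted as a final query.

We first show that a large guard is very likely to protect a vertex.

**Lemma 4.1.** *Let $b$, $W$ and $\mathcal R$ be as in Steps 0 and 1 of a stage of level $l$. Fix a vertex $v$ and a set $N$ with $|N\cap W|\ge a_{l-1}$. Then*

$$\Pr\big[N\cap(v\triangle b)\in\mathcal R\big]\le4e^{-s}.$$

**Proof.** Put $X_t:=|N\cap(v\triangle b)\cap P_t|$. Averaging over $b$ gives

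$$\mathbb E\,2^{-X_t}=\mathbb E\,(3/4)^{|N\cap P_t|}.$$

The set $P_t$ is a sample from $W$ without replacement. The expectation of a convex function of a sample sum does not decrease when the sample is drawn with replacement instead [15, Theorem 4]. By (3.1),

$$\mathbb E\,2^{-X_t}\le\Big(1-\frac{a_{l-1}}{4n_{l-1}}\Big)^{16^l(t+s)}\le e^{-t-s}.$$

Markov's inequality gives $\Pr[X_t\le t]\le(2/e)^te^{-s}$. The sum over $t\ge0$ is less than $4e^{-s}$. $\square$

Let $\varepsilon_l$ be the supremum of the probability that a deterministic algorithm queries an exposed vertex of $\mathcal S_l(U)$. The supremum is over all $U$ with $|U|\ge n_l$ and all algorithms that make at most $k^l$ queries.

**Lemma 4.2.** *Let $l\ge1$ and $q:=k^{l-1}$. Suppose that a deterministic algorithm makes at most $q$ queries to the ranked orientation returned by a stage with given parameters $(l,U,j,a)$. Then the probability that some query passes this stage is at most*

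$$\gamma_l:=\varepsilon_{l-1}+4qe^{-s}.$$

**Proof.** Run the algorithm with the substitute oracle

$$v\mapsto\big(T_{\mathcal G}(v),(1+\psi_{\mathcal G}(v))/2\big),$$

where $\mathcal G$ is the system of Step 3. The queries of this run depend only on $\mathcal G$. Except with probability at most $\varepsilon_{l-1}$, each query $v$ satisfies $|N_{\mathcal G}(v)\cap W|\ge a_{l-1}$.

The pair $(b,\mathcal R)$ is independent of $\mathcal G$. By Lemma 4.1, except with a further probability of at most $4qe^{-s}$, each query satisfies

$$N_{\mathcal G}(v)\cap(v\triangle b)\notin\mathcal R.$$

In that event, Proposition 2.3(c) shows that the substitute oracle agrees with the true one at every query, and that no query passes the stage. By induction on the queries, the true run coincides with the substitute run. $\square$

**Lemma 4.3.** *For $0\le l\le L$, we have $\varepsilon_l\le(2k)^{3l^2}e^{-s}$.*

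**Proof.** For $l=0$ there is a single query $v$, chosen independently of $b$, and $N(v)=v\triangle b$. Hoeffding's inequality [15, Theorem 1] gives

$$\varepsilon_0\le\Pr\big[\mathrm{Bin}(n_0,1/2)<n_0/4\big]\le e^{-n_0/8}\le e^{-s}.$$

Let $l\ge1$ and $q=k^{l-1}$, and consider an algorithm that makes at most $kq$ queries to $\mathcal S_l(U)$. Call a stage *broken* if one of the first $q$ queries that visit it also passes it.

Label a cell $(P_t,u)$ by $t$ and by the positions, in the ordering of Step 1, at which $u$ differs from $b$. Label a stage by the sequence of cell labels leading to it. The set of labels is then deterministic.

Fix a label $\sigma$, and condition on all random choices outside that stage and its recursive calls. By Lemma 3.1(c), the run is determined up to the first visit to $\sigma$. In particular, it is determined whether $\sigma$ is visited at all. If it is, the first $q$ visits are the queries of a deterministic algorithm to the system returned by $\sigma$. This system still has the distribution given by Algorithm 3.1. Lemma 4.2 therefore yields

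$$\Pr[\sigma\text{ is broken}]\le\gamma_l\Pr[\sigma\text{ is visited}].$$

Each query visits at most $k$ stages. Summing over $\sigma$, we find that some stage is broken with probability at most $k^{l+1}\gamma_l$.

Suppose that no stage is broken and that an exposed vertex is queried. By Lemma 3.1(b), this vertex passes $k$ stages. At each of them, $q$ earlier queries must have stopped. A query stops at no more than one stage, so more than $kq$ queries have been made. This contradiction proves that

$$\varepsilon_l\le k^{l+1}\big(\varepsilon_{l-1}+4k^{l-1}e^{-s}\big).$$

By induction, the right-hand side is at most $5k^{l+1}(2k)^{3(l-1)^2}e^{-s}$. Since $5k^{l+1}\le(2k)^{6l-3}$, the lemma follows. $\square$

We can now state the main result.

**Theorem 4.1.** *Let $k,s,L$ be positive integers and let $n\ge4\cdot16^Lks$. There is a probability distribution on the ranked orientations $(T,\psi)$ of the $n$-cube with the following property. For any randomized algorithm that makes at most $k^L$ queries, the probability of querying a vertex with fewer than $ks$ outgoing edges, and in particular of querying the sink, is at most*

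$$(2k)^{3L^2}e^{-s}.$$

**Proof.** Use $\mathcal S_L(\{1,\dots,n\})$. By Lemma 2.2(b), a vertex with fewer than $a_L=ks$ outgoing edges is exposed. Apply Lemma 4.3 for each outcome of the random choices of the algorithm, and average. $\square$

**Corollary 4.1.** *The following worst-case lower bounds hold, as $n\to\infty$, for randomized algorithms with a fixed positive probability of success. They hold for acyclic USOs of the $n$-cube, even if each query also returns the value of an injective merit function that decreases along every edge.*

(a) *Finding the sink requires $n^{(1/16-o(1))\log_2n}$ queries.*

(b) *For each fixed $L\ge1$, finding a vertex with fewer than $n/(8\cdot16^L)$ outgoing edges requires $n^{L-o(1)}$ queries.*

**Proof.** Let $s:=\lceil(\log_2n)^3\rceil$, and let $n$ be large.

(a) Take $L:=\lfloor\frac18\log_2n\rfloor$ and $k:=\lfloor\sqrt n/(4s)\rfloor$. Then $16^L\le\sqrt n$, so Theorem 4.1 applies. We have $k^L=n^{(1/16-o(1))\log_2n}$ and $3L^2\ln(2k)\le s/2$. Hence the probability of success is at most $e^{-s/2}$.

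(b) Take $k:=\lfloor n/(4\cdot16^Ls)\rfloor$. Then $ks\ge n/(8\cdot16^L)$ and $k^L=n^{L-o(1)}$. The probability of success is again at most $e^{-s/2}$. $\square$

The function $\psi$ has exactly one local minimum on every face, which means that it is completely unimodal. Thus the bound in (a) also applies to minimizing a completely unimodal function on the cube from its values.

## 5. Application to $P_0$-NCPs

In this section, we show that the orientations of Section 3 come from smooth complementarity problems.

Call a $C^\infty$ map $g:[0,1]^U\to\Re^U$ *locally triangular* if, at every point, the digraph with an arc $j\to i$ whenever $\partial g_i/\partial y_j\ne0$ has no directed cycle and no loop. For $y\in[0,1]^U$ and $0<\epsilon<1$, put

$$\Delta_\epsilon(y,c):=\{j:|y_j-c_j|\ge\epsilon\},\qquad O_\epsilon(c,\mathcal Z):=\{y:\Delta_\epsilon(y,c)\in\mathcal Z\}.$$

For a down-set $\mathcal Z$, the set $O_\epsilon(c,\mathcal Z)$ is relatively open in $[0,1]^U$ and increases with $\epsilon$. We also write $c$ for its restrictions when the coordinates are clear.

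**Lemma 5.1.** *Consider a system returned by any call of Algorithm 3.1. For every $c$ and every down-set $\mathcal Z$, there are $\epsilon>0$ and a locally triangular map $g$ that equals $T^{c,\mathcal Z}$ at the vertices and equals $c$ on $O_\epsilon(c,\mathcal Z)$.*

**Proof.** We use induction over the calls. We first treat a tree system whose cells carry systems with the stated property. This includes the systems of Step 0.

Number the coordinates $1,\dots,m$ in the order in which they are read. Put $M:=b\triangle c$ and $A:=U\setminus M$. For $i\in M$, put $V_i:=A\cup\{j\in M:j>i\}$. Applying the two cases of Proposition 2.2 along the decision tree gives the following description of $T^{c,\mathcal Z}(v)$.

- A component $i\in A$ that is read equals $b_i=c_i$.
- A component $i\in M$ that is read equals $c_i$ if $(v\triangle c)\cap V_i\in\mathcal Z$, and equals $b_i$ otherwise.
- In a cell $(P,u)$, with $Q:=U\setminus P$, the unread components equal $T_u^{c,\mathcal Z_u}(v_Q)$, where $\mathcal Z_u:=\{S\subseteq Q:S\cup((u\triangle c_P)\cap A)\in\mathcal Z\}$.

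Let $g_u$ be the extension of $T_u^{c,\mathcal Z_u}$ given by induction. Take any $\delta\in(0,1/2)$ so small that $g_u=c$ on $O_\delta(c,\mathcal Z_u)$ for every cell. Put $\epsilon:=3^{-m-1}\delta$ and $\epsilon_i:=3^i\epsilon$.

Let $\omega:\Re\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $i\in M$, form a random subset of $V_i$ by including each $j$ independently with probability $\omega(|y_j-c_j|/\epsilon_i)$. Let $\chi_i(y)$ be the probability that this subset lies in $\mathcal Z$. Then $\chi_i$ is smooth, and

$$\Delta_{\epsilon_i}(y,c)\cap V_i\in\mathcal Z\ \Longrightarrow\ \chi_i(y)=1, \tag{5.1}$$

$$y\in\operatorname{supp}\chi_i\ \Longrightarrow\ \Delta_{3\epsilon_i}(y,c)\cap V_i\in\mathcal Z. \tag{5.2}$$

Put $h_i:=b_i$ for $i\in A$, and $h_i:=b_i+(c_i-b_i)\chi_i$ for $i\in M$. By the definition of the sets $V_i$, the map $h$ is locally triangular.

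The neighborhoods $B_u:=\{y:\|y_P-u\|_\infty<\epsilon\}$ of the cells are pairwise disjoint. For each cell, choose smooth functions $\lambda_1(y_P),\lambda_2(y_P)$ with disjoint supports such that $\lambda_1(u)=1$, and $\lambda_2=1$ whenever $\|y_P-u\|_\infty\ge\epsilon/2$. Let $g:=h$ outside these neighborhoods. On $B_u$, put

$$g_P:=h_P,\qquad g_Q:=c_Q+\lambda_1(y_P)\big(g_u(y_Q)-c_Q\big)+\lambda_2(y_P)\big(h_Q(y)-c_Q\big).$$

This map is smooth and has the required values at the vertices. On $O_\epsilon(c,\mathcal Z)$ we have $h=c$ by (5.1). If such a point also lies in $B_u$, then $y_Q\in O_\epsilon(c,\mathcal Z_u)$. Hence $g=c$ on $O_\epsilon(c,\mathcal Z)$.

To check local triangularity at a point $y\in B_u$, we consider two cases.

**Case 1.** Suppose that $y\notin\operatorname{supp}\chi_i$ for all $i\in P\cap M$. Then $g_P$ is constant near $y$, so no cycle meets $P$. The $Q\times Q$ block of the Jacobian of $g$ is a scalar multiple of the corresponding block for $g_u$ or for $h$. Hence there is no cycle.

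**Case 2.** Suppose that $y\in\operatorname{supp}\chi_i$ for some $i\in P\cap M$. The conclusion of (5.2) is an open condition, so it holds at all points $\tilde y$ near $y$. Since $V_i\supseteq A\cup Q$, it gives $\tilde y_Q\in O_\delta(c,\mathcal Z_u)$ and thus $g_u(\tilde y_Q)=c_Q$. By (5.1), it also gives $\chi_j(\tilde y)=1$ for every $j\in M$ with $j>i$. So $g_Q=c_Q$ near $y$. Since $g_P=h_P$, there is no cycle.

This proves the lemma for tree systems.

Now consider a system returned in Step 4, and let $\mathcal Y$ be given by (2.3). By induction, $T_{\mathcal G}^{b,\mathcal Y}$ has a locally triangular extension $g_{\mathcal G}$ that equals $b$ on $O:=O_\delta(b,\mathcal Y)$ for all sufficiently small $\delta$. With such a $\delta$, construct the extension $g_{\mathcal D}$ of $T^{c,\mathcal Z}_{\mathcal D}$ as above.

The support of $g_{\mathcal D}-b$ lies in $O$. Indeed, on $\operatorname{supp}\chi_i$ we have $\Delta_\delta(y,b)\cap A\in\mathcal Z$ by (5.2). On $B_u$ we have $\Delta_\delta(y,b)\cap P=u\triangle b_P$, and hence $\Delta_\delta(y,b)\in\mathcal R$.

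Therefore the map $g_{\mathcal G}+g_{\mathcal D}-b$ equals $g_{\mathcal D}$ on $O$, and equals $g_{\mathcal G}$ outside the support of $g_{\mathcal D}-b$. These two open sets cover the cube, so the map is locally triangular. It agrees with (2.5) at the vertices. Since $O_\epsilon(c,\mathcal Z)\subseteq O$, it equals $c$ on $O_\epsilon(c,\mathcal Z)$. $\square$

By an *active-set method* we mean a possibly randomized algorithm that learns about $f$ only in the following way. In each iteration it chooses $\mu\in(0,1/2]$ and $v\in\{0,1\}^n$. It then receives the zero $x^v$ of (1.2), together with $f(x^v)$ and $\nabla f(x^v)$. Its choices may depend on the whole history.

**Theorem 5.1.** *Every orientation $T$ generated in Theorem 4.1 is the map (1.3), for all $\mu\in(0,1/2]$, of a $C^\infty$ $P$-function $f$ whose Jacobian has all principal minors equal to $1$. The corresponding NCP has a unique solution, which is strictly complementary. Any active-set method that solves all such NCPs with a fixed positive probability needs $n^{(1/16-o(1))\log_2n}$ iterations in the worst case.*

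**Proof.** Let $g$ be the extension of $T$ given by Lemma 5.1 with $\mathcal Z=\emptyset$. Let $\kappa:\Re\to[0,1]$ be smooth, with $\kappa(t)=0$ for $|t|\le1/3$ and $\kappa(t)=1$ for $|t|\ge2/3$. Define

$$f_i(x):=x_i+1-2g_i\big(\kappa(x_1),\dots,\kappa(x_n)\big).$$

At each point, a simultaneous permutation of rows and columns makes the Jacobian triangular with unit diagonal. So all its principal minors equal $1$. A differentiable map on $\Re^n$ whose Jacobian is everywhere a $P$-matrix is a $P$-function [16]. In particular, $f$ is a $P_0$-function and (1.1) has at most one solution. If $v^*$ is the sink of $T$, then $f_i(v^*)=1-v_i^*$. Hence $v^*$ is a strictly complementary solution.

Given $v$ and $\mu\in(0,1/2]$, put $\tau_i:=2T_i(v)-1$ and

$$x_i:=\frac{\tau_i}{1+\mu}\quad\text{if }v_i=1,\qquad x_i:=\frac{\mu\tau_i}{1+\mu}\quad\text{if }v_i=0.$$

Then $\kappa(x_i)=v_i$ and $\kappa'(x_i)=0$, so $f(x)=x-\tau$ and $\nabla f(x)=I$. It follows that $x$ solves (1.2), and $x=x^v$ by Proposition 2.1. Moreover,

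$$\big(x_i+\mu f_i(x)\big)-\big(\mu x_i+f_i(x)\big)=(1-\mu)\tau_i,$$

so (1.3) reproduces $T$. Each iteration of an active-set method can thus be simulated by one query to $T$, and solving the NCP finds the sink. The bound follows from Theorem 4.1 with the parameters of Corollary 4.1(a). $\square$

## 6. Conclusions

We have shown that finding the sink of an acyclic unique sink orientation requires $n^{\Omega(\log n)}$ queries, even with randomization and a merit function. The hard orientations come from smooth $P$-functions with a unique, strictly complementary solution. For such problems, no rule for choosing among the pieces (1.2) gives an active-set method with polynomially many iterations.

The result has three limits. Theorem 5.1 does not cover methods that evaluate $f$ between the zeros of the pieces, as the damped steps of [1] do. The functions are nonlinear, so the linear case is not settled. Finally, each level of the construction loses a constant factor in the size of the guards, which allows only $O(\log n)$ levels. It remains open where the randomized query complexity of acyclic USOs lies between $n^{\Omega(\log n)}$ and $\exp(O(\sqrt n))$.
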